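# WHAT COMPARATIVE DATA CAN REVEAL ABOUT SELECTION: A DICHOTOMY FOR DIFFUSIONS ON TREES

Claude

*Autonomous unpublished manuscript*

Traits evolve along a genealogical tree but are observed only at its tips. I determine when the tips can distinguish two smooth elliptic diffusion models, for any number of traits and any tree that is filled in by further sampling. The models need not be Gaussian, and the tree may contain fossils. The two models enter through a single order of contact $m$, computed by differentiating the rate matrix along the drift. The tree enters through an effective sample size $N_m=D+\sum_iT_i^{2m}$, where $T_i$ is the branch length added by the $i$th unit and $D$ measures the spread of sampling dates. The two laws of the data are equivalent if and only if $N_m$ is finite. Otherwise, for analytic coefficients, they are mutually singular. Evolutionary rates have order 0, the strength and shape of selection have order 1, and the direction of influence between two traits can have order 2. On ultrametric trees with polynomially decaying node ages, $N_m^{-1/2}$ is the exact detection rate. On Kingman's coalescent, no form of selection in this class can be detected consistently, even from an infinite sample.

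**1. Introduction.** Ané (2008) showed that the number of species can be a poor guide to the information in comparative data. Under Brownian motion (BM) on a tree, the rate of evolution is estimated at the usual speed, while the ancestral state typically has a bounded effective sample size. That paper asked what happens in models with selection.

Such models now include the Ornstein–Uhlenbeck (OU) process [Hansen (1997)], its multivariate versions [Bartoszek et al. (2012), Monti et al. (2026)] and nonlinear diffusions on adaptive landscapes [Boucher et al. (2018), Blomberg, Rathnayake and Moreau (2020)]. They are fitted in order to learn the drift of the process, which represents selection. This paper identifies the features of the drift that can be learned, and the trees on which they can be learned.

*The tree.* Start from a root $\mathbb T_0=\{\rho\}$. The tree $\mathbb T_i$ is obtained by attaching a segment $I_i$ of length $T_i>0$ at a point $p_i\in\mathbb T_{i-1}$ that is not a tip. The free end of $I_i$ is tip $i$. The tips and the points $p_i$ are the *nodes*, and an *edge* of $\mathbb T_n$ joins two consecutive nodes of $\mathbb T_n$. Let $h(s)$ be the distance from $\rho$ to a point $s$, and let $h_i=h(i)$. The tree is known, and the asymptotics are of infill type:

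**(T)** The union $\mathbb T$ of the trees $\mathbb T_n$ is totally bounded.

Then the height $T=\sup h$ is finite and $T_i\to0$. On an *ultrametric* tree, where all $h_i$ are equal, $T_2,T_3,\ldots$ are the ages of the branch points, counted with multiplicity. There (T) says only that finitely many ages exceed any given $\varepsilon>0$.

Let $\mathbf V_n$ be the BM covariance matrix, whose entries are the lengths shared by the paths from the root to two tips. With $\mathbf h=(h_1,\ldots,h_n)^t$, put
$$D_n=\min_c\,(\mathbf h-c\mathbf 1)^t\mathbf V_n^{-1}(\mathbf h-c\mathbf 1).$$
This is the precision of the generalized least squares (GLS) slope when a unit-rate Brownian trait is regressed on the sampling date. It vanishes on ultrametric trees. Define the *effective sample sizes*
$$N_m(n)=D_n+\sum_{i\le n}T_i^{2m}\quad(m=0,1,2,\ldots),\qquad N_\infty(n)=D_n .$$
These quantities increase with $n$. Their limits are written $N_m$ and $D$.

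*The diffusion model.* A vector of $d$ traits evolves along each lineage by
$$dX=\beta(X)\,dt+a(X)^{1/2}\,dW.$$
Daughter lineages start from the state of their parent and use independent noise. The data are the tip values $Y_i=X_i$. I assume:

**(M)** The rate matrix $a$ is smooth, bounded and uniformly positive definite. All derivatives of $a$ and $\beta$ of order at least 1 are bounded. The root state is independent of the noise, and has a positive density and finite moments of all orders.

Write the generator as $L=\frac12\Delta_a+b\cdot\nabla$, where
$$\Delta_af=(\det a)^{1/2}\operatorname{div}\big((\det a)^{-1/2}a\nabla f\big)$$
is the Laplace–Beltrami operator of the metric $a^{-1}$. I call $b$ the drift. It equals $\beta$ when $a$ is constant. Define matrix fields
$$a_0=a,\qquad a_{k+1}=(\nabla b)\,a_k+a_k(\nabla b)^t-(b\cdot\nabla)a_k ,\tag{1}$$
where $\nabla b$ is the Jacobian matrix. In terms of the Lie derivative, $a_{k+1}=-\mathcal L_ba_k$. The *order of contact* of two models $M=(a,b)$ and $\tilde M=(\tilde a,\tilde b)$ is
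$$m=\min\{k:a_k\ne\tilde a_k\},$$
with $m=\infty$ if there is no such $k$. The main result says that the two models give equivalent laws to the data exactly when $N_m<\infty$.

*Earlier work.* Reconstruction of the root state is well understood [Fan and Roch (2018), Ho and Dinh (2022), Vu et al. (2023)]. For selection, the closest work is Ho and Ané (2013), on one OU trait and ultrametric trees of bounded height. They proved that the optimum cannot be estimated consistently. They also proved that different covariance parameters give singular laws if $\sum_i(T_i-t)^2=\infty$ for all $t\ge0$, and they gave symmetric trees on which this conclusion fails. Ané, Ho and Roch (2017) obtained rates for the same model on trees of growing height. Boettiger, Coop and Ralph (2012) studied power by simulation, and Bartoszek (2016) compared notions of effective sample size for Gaussian models. I know of no earlier criterion for non-Gaussian drifts. The Feldman–Hájek theory used by Ho and Ané (2013) does not apply to them, and Girsanov's theorem gives no bound when the total length $\sum T_i$ is infinite.

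Three tools below are borrowed. Contrasts along disjoint paths come from Felsenstein (1985) and Ho and Ané (2013). The electrical description of GLS on trees was used by Ané, Ho and Roch (2017). The representation of a score as a Skorohod integral follows Gobet (2001); see Ren and Wang (2023) for related entropy bounds. The main new step is a change of variables that leaves the tips untouched. It extends to all diffusions and to nonultrametric trees the familiar rewriting of an OU process as a BM with transformed branch lengths.

*Organization.* Section 2 gives examples and Section 3 states the dichotomy. Its two halves are proved in Sections 4 and 5. Section 6 treats detection rates and Bayes factors. Section 7 discusses sampling design and the scope of the assumptions.

**2. Illustration of the main results.** With contemporaneous tips, the effective sample sizes are as follows. Fossils or serial sampling add $D_n$ to each.

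| Difference between the two models | $m$ | Effective sample size |
|---|---|---|
| Rates or evolutionary correlations | 0 | $n$ |
| Strength or shape of selection | 1 | $\sum T_i^2$ |
| Direction of influence between two OU traits, with $a=\mathbf I$ | 2 | $\sum T_i^4$ |
| OU optimum, or trend of a BM | $\infty$ | 0 |

To check the table, first take one trait with constant rate $\sigma^2$. Then $a_1=2\sigma^2b'$, so $m=1$ unless the two drifts differ by a constant. This covers BM against OU, and one adaptive peak against two. If the drifts differ by a nonzero constant, then $m=\infty$ when $b$ is affine and $m=2$ otherwise. Thus the impossibility of estimating the OU optimum is a consequence of linearity.

For a multivariate OU process, $b(x)=-\mathbf A(x-\mu)$ and $a_{k+1}=-\mathbf Aa_k-a_k\mathbf A^t$, which does not involve $\mu$. With $a=\mathbf I$,
$$a_1=-(\mathbf A+\mathbf A^t),\qquad a_2=\mathbf A^2+2\mathbf A\mathbf A^t+(\mathbf A^t)^2.$$
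Let $\mathbf A$ be triangular and not diagonal, so that one trait responds to the other. Reversing their roles replaces $\mathbf A$ by $\mathbf A^t$. This preserves $a_1$ and changes $a_2$, so $m=2$.

Each threshold occurs on natural trees. The Beta$(2-\gamma,\gamma)$ coalescent with $1<\gamma<2$ almost surely has order $t^{-1/(\gamma-1)}$ lineages at age $t\to0$, and Kingman's coalescent corresponds to $\gamma=2$ [Berestycki, Berestycki and Schweinsberg (2008), Theorem 1.1]. The $i$th largest age is then of order $i^{-(\gamma-1)}$. For $1\le m<\infty$,
$$N_m=\infty\quad\Longleftrightarrow\quad\gamma\le1+\frac1{2m}.$$
The strength of selection can therefore be learned exactly when $\gamma\le3/2$, and the direction of influence exactly when $\gamma\le5/4$. On Kingman's coalescent, *any two models with the same rate matrix give equivalent laws*, although the tree has infinite length.

On a symmetric tree with $r$ daughters per node and ages $q^k$ at level $k$, the condition is $rq^{2m}\ge1$. For one OU trait this recovers Theorem 2.7(b)(i) of Ho and Ané (2013). At the other extreme, if $D=\infty$ then all distinct analytic models give singular laws.

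**3. Equivalence and singularity.** Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws of the whole sequence $(Y_1,Y_2,\ldots)$ under $M$ and $\tilde M$. The two root laws may differ.

THEOREM 1. *Assume* (T). *Let $M$ and $\tilde M$ satisfy* (M), *with $(a,b)\ne(\tilde a,\tilde b)$ and order of contact $m$.*

(a) *If $N_m<\infty$, then $\mathbb P$ and $\tilde{\mathbb P}$ are equivalent.*

(b) *If $N_m=\infty$, then they are not equivalent. If moreover $a,\beta,\tilde a,\tilde\beta$ are real analytic, they are mutually singular.*

In case (a), no test between the models is consistent, and no parameter on which they differ has a consistent estimator. In the singular case, the likelihood ratio test is consistent. Analyticity serves only to ensure that $\tilde a_m-a_m$ and $\tilde\beta-\beta$, when not identically zero, vanish on Lebesgue null sets.

The theorem also holds for fixed root states if $\rho$ has a neighborhood in $\mathbb T$ that is a finite star. Indeed, the states at the ends of that star have a positive joint density whether the root state is fixed or random.

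To study nearby models, let $M_\delta$ have rate matrix $a^\delta=a+\delta(\tilde a-a)$ and drift $b^\delta=b+\delta(\tilde b-b)$, for $0\le\delta\le1$. Its trait process is $X^\delta$. When $m<\infty$, put
$$B=(\tilde a_m-a_m)/m!.$$
The next result is proved in Appendix A.

PROPOSITION 2. *Either $m\le1+d(d+1)/2$ or $m=\infty$. The value $m=d$ occurs for OU models in every dimension $d$. For $\delta>0$, the order of contact of $M$ and $M_\delta$ is $m$, and if $m<\infty$ then $a^\delta_m-a_m=\delta\,m!\,B$.*

*Conventions.* Constants $C$ depend only on the two models, on $T$ and on the moments of the root states. For a function of the state, $f=O(\varepsilon)$ means $|f(x)|\le C\varepsilon(1+|x|)^C$. I write $f=\mathcal O(\varepsilon)$ if each derivative of $f$ in $x$, including $f$ itself, is $O(\varepsilon)$.

The following standard facts hold under (M), uniformly for times up to $T$.

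- The operator $L$ and its semigroup $P_t$ preserve $\mathcal O(\varepsilon)$. The process, the derivatives of its flow and the inverse Jacobian have bounded moments. Increments over a time $t$ are $O(\sqrt t)$ in every $L^p$ [Kunita (1990)].
- Transition densities exist and are positive, also for coefficients that depend on time [Menozzi, Pesce and Zhang (2021)].

In particular, $X$ extends by $L^2$ continuity to the completion of $\mathbb T$, and $X_\xi$ has a positive density at each point $\xi$ of that compact space.

**4. Finite effective sample size.** The proof of Theorem 1(a) trades the difference in drift for a difference in rate matrix that vanishes to order $m$ at the tips. A small change of rate is costly if the whole path is observed. If only the nodes are observed, it costs the square of its size on each edge.

4.1. *Sampling dates.* For a function $H$ on the tree, $H'$ denotes the derivative in the direction away from the root. Integrals are with respect to length. For a finite set $F$ of tips, let $D(F)$ be the minimum of $\int H'^2$ subject to $H(i)=h_i$ for $i\in F$.

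Let $e_i$ be the indicator of the path from $\rho$ to $i$. The constraints read $\int H'e_i=h_i-H(\rho)$, and the Gram matrix of the $e_i$ is the BM covariance matrix $\mathbf V_F$. Hence $D(\{1,\ldots,n\})=D_n$, and the unique minimizer satisfies
$$H'=\sum_{i\in F}\theta_ie_i,\qquad\sum_{i\in F}\theta_i=0,\qquad\sum_{i\in F}\theta_ih_i=D(F),\tag{2}$$
where $\theta=\mathbf V_F^{-1}(\mathbf h-H(\rho)\mathbf 1)$. The minimizer is linear between nodes. By truncation, its values lie between $\min_Fh_i$ and $\max_Fh_i$.

Suppose that $H$ takes values in $[0,T]$ and equals $h_i$ at tip $i$. Then $\tau=H-h$ vanishes at that tip, and $|\tau|\le T$. On an ultrametric tree $\tau$ will simply be the age. In general $\tau(p_i)=T_i-\int_{I_i}H'$, so the Cauchy–Schwarz inequality gives, for $m<\infty$,
$$|\tau(p_i)|^{2m}\le C\Big(T_i^{2m}+\int_{I_i}H'^2\Big).\tag{3}$$

4.2. *Removing the drift.* Let $\Phi_t$ and $\Phi^\delta_t$ be the deterministic flows of $b$ and $b^\delta$. A diffeomorphism $\psi$ acts on vector fields and on rate matrices by
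$$\psi_*w=(\nabla\psi\,w)\circ\psi^{-1},\qquad\psi_*a=(\nabla\psi\,a\,\nabla\psi^t)\circ\psi^{-1}.$$
For $|t|\le T$, define
$$\psi_t=\Phi_{-t}\circ\Phi_t^\delta,\qquad\hat a_t=(\psi_t)_*a^\delta,\qquad v_t=(\Phi_{-t})_*(\tilde b-b).$$
The maps $\psi_t$ and $\psi_t^{-1}$ have uniformly bounded derivatives of every positive order. So $\hat a_t$ satisfies the bounds in (M) uniformly, and $|v_t(x)|\le C(1+|x|)$.

LEMMA 3. (i) *If $m<\infty$, then $\hat a_t=a+\delta t^mB+\mathcal O(\delta|t|^{m+1})$. If $m=\infty$, then $\hat a_t=a$.*

(ii) *Let $\tau$ be absolutely continuous on the tree, with $|\tau|\le T$. Then $Z_s=\psi_{\tau(s)}(X^\delta_s)$ is a diffusion on the tree with generator*
$$\tfrac12\Delta_{\hat a_\tau}+\big(b+\delta(1+\tau')v_\tau\big)\cdot\nabla ,$$
*and $Z=X^\delta$ wherever $\tau=0$.*

PROOF. By (1), the $k$th derivative of $(\Phi_t)_*a$ at $t=0$ is $a_k$. Also,
$$\hat a_t-a=(\Phi_{-t})_*\big[(\Phi^\delta_t)_*a^\delta-(\Phi_t)_*a\big].$$
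By Proposition 2, the Taylor expansion of this expression in $t$ starts with $\delta t^mB$. Its derivative of order $m+1$ in $t$ vanishes at $\delta=0$ and has an $\mathcal O(1)$ derivative in $\delta$. That derivative is therefore $\mathcal O(\delta)$, which proves (i) for finite $m$. The case $m=\infty$ is in Appendix A.

A flow preserves its own vector field. It follows that
$$(\psi_t)_*b^\delta=b+\delta v_t,\qquad\partial_t\psi_t=\delta v_t\circ\psi_t .\tag{4}$$
The map $\psi_t$ carries $\Delta_{a^\delta}$ to $\Delta_{\hat a_t}$, so Itô's formula gives the stated generator. Since $\tau$ is continuous at branch points, daughter lineages of $Z$ inherit the state of their parent. Finally, $\psi_0$ is the identity. □

4.3. *Comparing rate matrices.* The next lemma is proved in Appendix B. The important point is that its bound does not involve the lengths of the edges.

LEMMA 4. *Consider two diffusions on $\mathbb T_n$ with the same root law and generators $\frac12\Delta_{a^{(j)}_s}+b\cdot\nabla$, $j=0,1$. The rate matrices may depend measurably on the point $s$, and they satisfy the bounds in* (M) *uniformly. Suppose that $a_s^{(1)}-a_s^{(0)}=\mathcal O(\varepsilon_e)$ on each edge $e$, uniformly in $e$. Then the total variation distance between the two laws of the tips is at most $C(\sum_e\varepsilon_e^2)^{1/2}$.*

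This gives a bound for finite samples, which does not require (T).

PROPOSITION 5. *Let $\mathbb T_n$ be any tree of height at most $T$. For each root law of $M_\delta$ there is a root law of $M$ such that the two laws of $(Y_1,\ldots,Y_n)$ are within total variation distance $C\delta N_m(n)^{1/2}$.*

PROOF. Let $H$ be the minimizer for $D_n$. Put $\tau=H-h$ and take $Z$ from Lemma 3. The tip values of $Z$ are the data under $M_\delta$, and $1+\tau'=H'$.

Let $Z^\circ$ have the same root law as $Z$ and generator $\frac12\Delta_{\hat a_\tau}+b\cdot\nabla$. The moments of $Z=\psi_\tau(X^\delta)$ are bounded. By Girsanov's theorem, applied edge by edge, the relative entropy of $Z$ with respect to $Z^\circ$ is
$$\frac{\delta^2}2\,\mathbb E\int_{\mathbb T_n}H'^2\,\big(v_\tau^t\hat a_\tau^{-1}v_\tau\big)(Z)\le C\delta^2\int_{\mathbb T_n}H'^2.\tag{5}$$
By Pinsker's inequality, their distance is at most $C\delta D_n^{1/2}$.

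Give $M$ the root law of $Z$. If $m=\infty$, then $Z^\circ$ follows $M$ and the proof is complete. Otherwise, compare $Z^\circ$ with $M$ by Lemma 4, using $\varepsilon_e=\delta\sup_e|\tau|^m$. If $m=0$, it suffices to note that there are fewer than $2n$ edges. If $m\ge1$, the supremum is attained at one of the $p_i$, because $\tau$ is linear on edges and zero at tips. A point that appears $k$ times among the $p_i$ belongs to at most $k+2\le3k$ edges. Hence, by (3),
$$\sum_e\varepsilon_e^2\le3\delta^2\sum_{i\le n}|\tau(p_i)|^{2m}\le C\delta^2N_m(n).\qquad\square$$

PROOF OF THEOREM 1(a). Here $m\ge1$, since $N_0=\infty$. Take $\delta=1$.

Let $H_n$ be the minimizer for $D_n$, which is constant on the subtrees hanging from $\mathbb T_n$. For $k\ge n$, (2) shows that $H_k'-H_n'$ is orthogonal to $H_n'$. Therefore $\int(H_k'-H_n')^2=D_k-D_n$. Since $D<\infty$ and $H_n(1)=h_1$, the $H_n$ converge uniformly to a function $H$ with $\int H'^2=D$. This function takes values in $[0,T]$, equals $h$ at every tip and is linear on every interval free of nodes.

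Define $\tau=H-h$, $Z$ and $Z^\circ$ on all of $\mathbb T$ as above. Let $\mathbb P^\circ$ be the law of the tips of $Z^\circ$. The bound (5) is uniform in $n$, so the likelihood ratios are uniformly integrable and $\tilde{\mathbb P}\ll\mathbb P^\circ$.

The state $Z_\rho$ has a positive density. Using it as the root state of $M$ replaces $\mathbb P$ by an equivalent law, and I make this replacement. If $m=\infty$, then $\mathbb P^\circ=\mathbb P$. Now suppose $m<\infty$. By (3), $\sum_i|\tau(p_i)|^{2m}<\infty$.

Fix $\eta>0$ and let $E_\eta=\{s:|\tau(s)|>\eta\}$. Choose $n_0$ such that $|\tau(p_i)|\le\eta$ for all $i>n_0$. The supremum of $|\tau|$ over an edge of any $\mathbb T_n$, or over a segment $I_i$, equals its supremum over the nodes of $\mathbb T$ on that arc. So $E_\eta\subset\mathbb T_{n_0}$.

Inside an edge of $\mathbb T_{n_0}$, a component of $E_\eta$ contains no node, and $\tau$ is linear on it. Such a component must reach an end of the edge. Thus, apart from finitely many points, $E_\eta$ is a finite union of intervals free of nodes.

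Let $\mathbb P^\eta$ be the law of the tips when the rate matrix is $\hat a_\tau$ on $E_\eta$ and $a$ elsewhere, with drift $b$ throughout. This process differs from $M$ only in its transitions across finitely many intervals, and all these transitions have positive densities. Hence $\mathbb P^\eta$ is equivalent to $\mathbb P$.

Compare this process with $Z^\circ$ on $\mathbb T_n$ by Lemma 4, using $\varepsilon_e=\min(\eta,\sup_e|\tau|)^m$. Counting edges as before and letting $n\to\infty$ gives
$$\|\mathbb P^\eta-\mathbb P^\circ\|_{\rm TV}^2\le C\sum_{i\ge1}\min(\eta,|\tau(p_i)|)^{2m}.$$
The right-hand side tends to 0 with $\eta$, by dominated convergence. So $\mathbb P^\circ\ll\mathbb P$, and therefore $\tilde{\mathbb P}\ll\mathbb P$. Exchanging the two models completes the proof. □

**5. Infinite effective sample size.** Each term of $N_m$ corresponds to a test. Squared contrasts use the branch lengths, and a GLS slope uses the sampling dates.

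5.1. *Pairs of tips.* Assume $m<\infty$. Put $Q(y,y')=(y-y')^tB(y)(y-y')$, and let $|B|$ be the Frobenius norm. The ancestor of a pair of tips is not observed. The next lemma, proved in Appendix C, centers their squared contrast without using it.

LEMMA 6. *Fix an integer $\kappa\ge m+1$. There are functions $g_t=\mathcal O(1)$, $0<t\le T$, with the following property. Let $Y,Y'$ be the ends of two independent lineages of lengths $r,r'\le T$, started at $x$ under $M_\delta$. With $t=(r+r')/2$, the variable*
$$\varphi_t(Y,Y')=Q(Y,Y')/(2t)-g_t(Y)$$
*has second moment $O(1)$, and*
$$\mathbb E\varphi_t=\frac{\delta t^m|B(x)|^2}{m+1}+O\Big(\delta t^{m+1/2}+t^\kappa+\frac{|r-r'|}{\sqrt t}\Big).$$
*Here the constants may also depend on $\kappa$.*

Consider a finite family of paths between tips, no two of which overlap in positive length. Path $j$ has most ancestral point $o_j$, arms of lengths $r_j$ and $r_j'$, half-length $t_j$ and statistic $\varphi_j$. Put
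$$S=\sum_jt_j^m\varphi_j,\qquad\nu=\sum_jt_j^{2m}.$$
If $j\ne k$ and $h(o_j)\le h(o_k)$, then $\varphi_j$, $X_{o_j}$ and $X_{o_k}$ do not depend on the noise along path $k$. The variables $\varphi_j-\mathbb E(\varphi_j\mid X_{o_j})$ are therefore orthogonal, and
$$\mathbb E\Big(S-\sum_jt_j^m\,\mathbb E(\varphi_j\mid X_{o_j})\Big)^2\le C\nu.\tag{6}$$
For large $n$, the difference $r_j-r_j'$ is the increment of $H_n$ along path $j$. The Cauchy–Schwarz inequality then gives
$$\sum_j\frac{(r_j-r_j')^2}{2t_j}\le D.\tag{7}$$

LEMMA 7. (i) *There is such a family in $\mathbb T_n$ with $\nu\ge4^{-m-1}\sum_{2\le i\le n}T_i^{2m}$. If the tree is ultrametric, its half-lengths are values $T_i$ with distinct indices $i$.*

(ii) *Assume* (T) *and $\sum T_i^{2m}=\infty$. Then there is a point $\xi$ in the completion of $\mathbb T$, every neighborhood of which contains such families with arbitrarily large $\nu$.*

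PROOF. For $i\ge2$, call the smallest $j$ with $p_i\in I_j$ the *parent* of $i$. This defines generations of indices.

Let $F$ be a finite set of indices $i\ge2$. For each $j$, order its children in $F$ along $I_j$, starting from the side of the root. Pair the first tip with the second, the third with the fourth, and so on. If one is left over, pair it with tip $j$.

The resulting paths use disjoint parts of $I_j$, together with the segments of the children. So the paths belonging to parents of even generation do not overlap, and the same holds for odd generations. Each path accounts for at most two children, and its length is at least $T_i$ for each of them. One of the two parities therefore has $\nu\ge4^{-m-1}\sum_FT_i^{2m}$. On an ultrametric tree, the half-length of a path is $T_i$ for its first child $i$. This proves (i).

For (ii), compactness gives a point $\xi$ such that, for every $\varepsilon>0$, the sum of $T_i^{2m}$ over the $p_i$ within distance $\varepsilon$ of $\xi$ diverges. Only finitely many $T_i$ exceed $\varepsilon$. Take $F$ among the indices with $\operatorname{dist}(p_i,\xi)\le\varepsilon$ and $T_i\le\varepsilon$. All the paths then lie within $2\varepsilon$ of $\xi$, except possibly the leftover paths of parents with $T_j>\varepsilon$. Discarding these reduces $\nu$ by an amount that is bounded independently of $F$. □

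5.2. *Regression on sampling dates.* For a finite set $F$ of tips with $D(F)>0$, take $\theta$ from (2) and let
$$U_F=D(F)^{-1}\sum_{i\in F}\theta_iY_i.$$
This is the Brownian GLS slope of the trait on the date. It turns out to estimate the local value of $\beta$ under every model.

PROPOSITION 8. *Let $o$ be the most recent common ancestor of $F$. Under* (M),
$$\mathbb E|U_F-\beta(X_o)|^2\le C\big(D(F)^{-1}+\operatorname{diam}F\big).$$
*If* (T) *holds and $D=\infty$, there are sets $F_k$ that shrink to a point $\xi$ of the completion and have $D(F_k)\to\infty$.*

PROOF. Put $\varepsilon=\operatorname{diam}F$, and work on the subtree spanned by $F$ and rooted at $o$. Let $H$ be the minimizer in (2). Write $s'\succ s$ when $s'$ descends from $s$. For $f\in C^1$ and $s$ inside an edge, integrate $f(H)'$ from $s$ to each tip and use (2). This gives
$$\sum_{i\succ s}\theta_if(h_i)=H'(s)f(H(s))+\int_{s'\succ s}f'(H)H'^2.\tag{8}$$
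Starting from $o$ instead gives $\sum_F\theta_if(h_i)=\int f'(H)H'^2$.

Let $u(t,x)=\mathbb E_xX_t$ for $t\ge0$, and $u(t,x)=x+t\beta(x)$ for $t<0$. Both $u$ and $\nabla u$ are continuously differentiable in $t$. Their derivatives in $t$ are $O(1)$, and $\partial_tu=\beta+O(|t|)$. By Itô's formula,
$$Y_i=u(h_i-h(o),X_o)+\int_{[o,i]}\nabla u(h_i-h(s),X_s)\,a(X_s)^{1/2}\,dW_s.$$
Multiply by $\theta_i$ and sum. Since $0\le H-h(o)\le\varepsilon$, the first terms add up to
$$\int\partial_tu(H-h(o),X_o)\,H'^2=D(F)\big(\beta(X_o)+O(\varepsilon)\big).$$

The remaining terms form one stochastic integral over the subtree. By (8), its integrand at $s$ is $O(|H'(s)|+\mu(s))$, where $\mu(s)=\int_{s'\succ s}H'^2\le D(F)$. Fubini's theorem gives
$$\int\mu=\int H'^2\,(h-h(o))\le\varepsilon D(F).$$
So the stochastic integral has second moment at most $C(D(F)+\varepsilon D(F)^2)$. This proves the first claim.

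For the second, fix $\varepsilon>0$ and choose $n_0$ such that every point of $\mathbb T$ is within $\varepsilon$ of $\mathbb T_{n_0}$. Take a finite, piecewise linear partition of unity $(\chi_l)$ on $\mathbb T_{n_0}$ with supports of diameter at most $\varepsilon$. Extend it by constants to the hanging subtrees. The supports now have diameter at most $3\varepsilon$, and $\int\chi_l'^2<\infty$.

Let $F_{l,n}$ be the set of tips $i\le n$ with $\chi_l(i)>0$. Let $H_{l,n}$ be its minimizer, or 0 if the set is empty. The function $\sum_l\chi_lH_{l,n}$ equals $h$ at the first $n$ tips, so
$$D_n^{1/2}\le\sum_l\Big(T\|\chi_l'\|_{L^2}+D(F_{l,n})^{1/2}\Big).$$
Hence $D(F_{l,n})$ is unbounded for some $l$. Let $\varepsilon\to0$ and use compactness. □

PROOF OF THEOREM 1(b). Suppose first that $m\ge1$ and $D=\infty$. Then $a=\tilde a$, so $\beta\ne\tilde\beta$. Take $F_k$ from Proposition 8, choose $i_k\in F_k$ and put
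$$R_k=U_{F_k}-\beta(Y_{i_k}).$$
In probability, $R_k$ tends to 0 under $M$ and to $(\tilde\beta-\beta)(X_\xi)$ under $\tilde M$.

In all remaining cases, $m<\infty$ and $\sum T_i^{2m}=\infty$, and either $D<\infty$ or $m=0$. Take families from Lemma 7(ii) that lie within $\varepsilon_k\to0$ of $\xi$ and have $\nu_k\to\infty$. Put $R_k=S_k/\nu_k$, with $\kappa=m+1$. For $\delta\in\{0,1\}$, Lemma 6 and (6) give
$$\mathbb E\Big|R_k-\frac{\delta|B(X_\xi)|^2}{m+1}\Big|\le C\Big(\nu_k^{-1/2}+\varepsilon_k^{1/2}+\frac1{\nu_k}\sum_jt_j^m\frac{|r_j-r_j'|}{\sqrt{t_j}}\Big).$$
The last term is at most $(2D/\nu_k)^{1/2}$ by (7). When $m=0$, it is also at most $2\varepsilon_k^{1/2}$. In either case it tends to 0.

In both situations, then, $R_k$ tends to 0 under $M$ and to $f(X_\xi)$ under $\tilde M$, where $f$ is continuous and not identically zero. Pass to a subsequence along which both limits hold almost surely. The event $\{R_k\to0\}$ has probability 1 under $\mathbb P$. Under $\tilde{\mathbb P}$, its probability is that of $\{f(X_\xi)=0\}$. This is less than 1, because $X_\xi$ has a positive density. It is 0 if the coefficients are analytic, because the zero set of $f$ is then Lebesgue null. □

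**6. Detection rates and Bayes factors.** The next theorem shows that $N_m(n)$ plays the quantitative role of a sample size. The root law is treated as a nuisance parameter.

THEOREM 9. *Let the tree be ultrametric, with $\sum T_i^p<\infty$ for some $p>0$. Let the models satisfy* (M) *and be analytic, with $m<\infty$ and $N_m=\infty$. Consider testing $M$ against $M_{\delta_n}$ from $n$ tips, where $0<\delta_n\le1$ and the root law under the alternative is fixed.*

(a) *If $\delta_n^2N_m(n)\to0$, there are root laws for $M$, with bounded moments, for which the sum of the two error probabilities of any test tends to 1.*

(b) *If $\delta_n^2N_m(n)\to\infty$, there are tests whose power tends to 1 and whose level tends to 0, uniformly over null root laws with bounded moments.*

PROOF. Part (a) follows from Proposition 5. For (b), take the family of Lemma 7(i) and $\kappa\ge\max(p,m+1)$. Then $\lambda_n=\delta_n\nu_n^{1/2}\to\infty$. The sums $\sum_jt_j^{m+\kappa}$ are bounded, and $\sum_jt_j^{2m+1/2}=o(\nu_n)$ because $T_i\to0$.

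By Lemma 6 and (6), $S_n/\nu_n^{1/2}$ is bounded in $L^2$ under the null. Under the alternative it equals
$$\lambda_n\Big(\frac{A_n}{m+1}+o_P(1)\Big)+O_P(1),\qquad A_n=\frac1{\nu_n}\sum_jt_j^{2m}|B(X_{o_j})|^2.$$
Let $\omega(\eta)$ be the supremum over $s$ and $\delta$ of the probability that $|B(X_s^\delta)|\le\eta$. This probability is an upper semicontinuous function of $(h(s),\delta)$ on the compact set $[0,T]\times[0,1]$. It decreases to 0 with $\eta$, so $\omega(\eta)\to0$ by Dini's theorem.

By Markov's inequality, the indices with $|B(X_{o_j})|\le\eta$ carry more than half of the weight $\nu_n$ with probability at most $2\omega(\eta)$. Hence $A_n$ is bounded away from 0 in probability. The test that rejects when $S_n/\nu_n^{1/2}>\lambda_n^{1/2}$ has the required properties. □

Ané (2008) showed that BIC overpenalizes the intercept and the lineage effects of a Brownian model. When $N_1$ is finite, the Bayes factor is similarly insensitive to every parameter of the drift.

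COROLLARY 10. *Assume* (T) *and $N_1<\infty$. Consider two priors on models that satisfy* (M) *and have a constant rate matrix $\boldsymbol\Sigma$. Suppose that their marginal priors for $\boldsymbol\Sigma$ are equivalent. Then the Bayes factor based on $Y_1,\ldots,Y_n$ converges almost surely, under either marginal law, to a finite positive limit.*

PROOF. We have $N_m<\infty$ for all $m\ge1$. By Theorem 1(a), each model gives a law equivalent to that of BM with the same $\boldsymbol\Sigma$. The two marginal laws of the data therefore have the same null sets. The Bayes factors are their likelihood ratios on an increasing sequence of $\sigma$-fields, so they converge to the Radon–Nikodym derivative. □

On such trees the posterior odds of selection against neutrality never tend to 0 or to infinity, whereas BIC charges $\log n$ for each selection parameter.

**7. Applications and discussion.**

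*Sampling design.* On an ultrametric tree, a sample of $n$ tips contains $n-1$ of the node ages. Adding at each step the tip farthest from the current subtree collects the oldest nodes first. This is the greedy rule for phylogenetic diversity [Steel (2005)]. It maximizes $N_m(n)$ for all $m$ and $n$ at once, so the design does not depend on which order is of interest.

Dates can matter more than ages. By (7), a pair of half-length $t$ whose dates differ by $\eta$ contributes $\eta^2/(2t)$ to $D$. This is comparable to $t^2$ as soon as $\eta$ is of order $t^{3/2}$. Small errors in tip dates therefore deserve attention in tests of selection.

*Beyond infill sampling.* Among trees of bounded height, assumption (T) leaves out only a case in which the laws are singular unless an exact coincidence occurs. The proof is in Appendix D.

PROPOSITION 11. *Suppose that $\mathbb T$ has bounded height but is not totally bounded, and assume* (M). *There is a time $t>0$, depending only on the tree, with the following property. The laws $\mathbb P$ and $\tilde{\mathbb P}$ are singular unless, for a set of $x$ of positive Lebesgue measure, $\tilde P_t(x,\cdot)=P_t(y,\cdot)$ for some $y=y(x)$.*

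Such coincidences do occur, for example between OU models with the same variance at time $t$ [Ho and Ané (2013), Theorem 2.7(a)].

*Open questions.* The constants above depend on the height of the tree, so the results do not cover trees of growing height. Measurement error, reflecting boundaries and drifts of superlinear growth are also outside the assumptions. Proposition 5 holds on all trees, but I have proved the matching local rate only under the conditions of Theorem 9. It is natural to ask whether maximum likelihood attains these rates, and whether $\log(1+N_m(n))$ is the correct BIC penalty for a parameter of order $m$.

## APPENDIX A: THE ORDER OF CONTACT

For $m=0$ the bound and the claim about $M_\delta$ are immediate. Assume $a=\tilde a$ and put $v=\tilde b-b$. If $a_k^\delta=a_k$, then
$$a^\delta_{k+1}-a_{k+1}=-\delta\mathcal L_va_k.$$
This proves the claim about $M_\delta$. It also shows that, for $j\ge1$, we have $m>j$ exactly when $v$ belongs to
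$$K_j=\{\text{smooth vector fields }w:\ \mathcal L_wa_k=0\text{ for }0\le k<j\}.$$
The space $K_1$ consists of the Killing fields of the metric $a^{-1}$, so its dimension is at most $d(d+1)/2$ [Kobayashi (1972), Chapter II].

For $w\in K_j$ and $k<j$,
$$\mathcal L_{[b,w]}a_k=\mathcal L_b\mathcal L_wa_k-\mathcal L_w\mathcal L_ba_k=\mathcal L_wa_{k+1}.$$
Hence $K_{j+1}=\{w\in K_j:[b,w]\in K_j\}$. The sequence $K_j$ therefore decreases strictly until it becomes constant. If $2\le m<\infty$, then $v\in K_{m-1}\setminus K_m$, and so $m-1\le d(d+1)/2$.

If $m=\infty$, then $v$ lies in the finite-dimensional space $K_\infty=\bigcap K_j$, which is invariant under $\operatorname{ad}_b=[b,\cdot]$. Put $w_t=\exp(t\operatorname{ad}_b)v\in K_\infty$. The derivative of $(\Phi_t)_*w_t$ is zero, so $w_t=v_t$. Thus each $v_t$ is a Killing field. By (4), $\psi_t$ is an isometry, which means that $\hat a_t=a$. This completes the proof of Lemma 3(i).

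It remains to exhibit $m=d$. For $d=1$, take two selection strengths. For $d\ge2$, take $a=\mathbf I$ and $b(x)=-\mathbf Ax$. Let $\mathbf A$ be tridiagonal, with diagonal $(1,0,\ldots,0)$ and nonzero entries $A_{j+1,j}=-A_{j,j+1}$. By induction on $1\le k\le d$, the entry $(i,j)$ of $a_k$ vanishes for $i+j>k+1$, and the entry $(k,1)$ does not vanish.

Let $v(x)=\boldsymbol\Omega x$ generate the rotations of the last two coordinates. Then $\mathcal L_va_k=a_k\boldsymbol\Omega-\boldsymbol\Omega a_k$. This is zero for $k\le d-2$, and its entry $(d,1)$ is nonzero for $k=d-1$. Hence $m=d$. □

## APPENDIX B: PROOF OF LEMMA 4

For $\lambda\in[0,1]$, use the rate matrix $(1-\lambda)a^{(0)}+\lambda a^{(1)}$. Let $\sigma$ be its square root, with columns $\sigma_j$, and let $\beta$ now denote the corresponding Itô drift. The matrices $\sigma$ and $\sigma^{-1}$ are bounded, and so are the derivatives in $x$ of $\sigma$ and $\beta$. On an edge $e$, both $\partial_\lambda\sigma$ and $\partial_\lambda\beta$ are $\mathcal O(\varepsilon_e)$.

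Identify $e$ with $[0,\ell]$ and start the process at $x$. Let $J_s=\partial X_s/\partial x$, and let $\mathcal D_r$ be the Malliavin derivative. For $r\le s$ we have $\mathcal D_rX_s=J_sJ_r^{-1}\sigma(r,X_r)$. Variation of constants gives $\partial_\lambda X_\ell=J_\ell G$, where
$$G=\int_0^\ell J_s^{-1}\Big(\partial_\lambda\beta-\sum_j\nabla\sigma_j\,\partial_\lambda\sigma_j\Big)ds+\int_0^\ell J_s^{-1}\partial_\lambda\sigma\,dW_s .$$
The moments of $J_s$, $J_s^{-1}$, $\mathcal D_rX_s$ and $\mathcal D_rJ_s^{-1}$ are uniformly bounded [Nualart (2006), Sections 2.2–2.3]. Every integrand in $G$ and in $\mathcal D_rG$ contains a factor that is $O(\varepsilon_e)$. So does the boundary term $J_r^{-1}\partial_\lambda\sigma(r,X_r)$ of $\mathcal D_rG$. The Burkholder inequality gives
$$\|G\|_4=O(\varepsilon_e\sqrt\ell),\qquad\sup_r\|\mathcal D_rG\|_4=O(\varepsilon_e).$$

Put $U_r=\ell^{-1}\sigma(r,X_r)^{-1}J_r$. Then $\int_0^\ell\mathcal D_rX_\ell\,U_rG\,dr=\partial_\lambda X_\ell$. Integration by parts on Wiener space gives, for $f\in C^1_b$,
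$$\partial_\lambda\mathbb Ef(X_\ell)=\mathbb E[f(X_\ell)S_e].$$
Here $S_e$ is the Skorohod integral of $UG$, namely
$$S_e=G\cdot\int_0^\ell U_r^t\,dW_r-\int_0^\ell\operatorname{tr}(\mathcal D_rG\,U_r)\,dr .$$
It has mean zero. Moreover $\|\int U^tdW\|_4\le C\ell^{-1/2}$ and $\int\|U_r\|_4\,dr\le C$, so $\|S_e\|_2=O(\varepsilon_e)$.

Now let $f$ be a smooth function of the tips, bounded and with bounded derivatives. Give each edge its own parameter $\lambda_e$. Conditionally on the root state and on the noise off $e$, the tips depend on $\lambda_e$ only through the state at the end of $e$. The formula above and the chain rule give
$$\partial_\lambda\mathbb Ef(Y)=\mathbb E\Big[f(Y)\sum_eS_e\Big].$$
Of two distinct edges, one, say $e'$, is not ancestral to the other, $e$. Then $S_e$ does not depend on the noise along $e'$, and $S_{e'}$ has mean zero given the root state and all other noise. So the $S_e$ are orthogonal. The starting states have bounded moments, and therefore
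$$|\partial_\lambda\mathbb Ef(Y)|\le C\|f\|_\infty\Big(\sum_e\varepsilon_e^2\Big)^{1/2}.$$
Integrate over $\lambda$ and take the supremum over $\|f\|_\infty\le1$. □

## APPENDIX C: PROOF OF LEMMA 6

Let $\mathbf P_u=P_u\otimes P_u$ be the semigroup of two independent lineages under $M$, with generator $\mathbf L=L_y+L_{y'}$. Since $Q$ vanishes on the diagonal,
$$G_t(x):=\frac{\mathbf P_tQ(x,x)}{2t}=\frac1{2t}\int_0^t\mathbf P_u\mathbf LQ(x,x)\,du=\mathcal O(1).$$
Define $g_t=\sum_{k<\kappa}(-tL)^kG_t/k!$. For any $f=\mathcal O(1)$, the derivative in $u$ of $P_u\sum_{k<\kappa}(-uL)^kf/k!$ is $P_uL(-uL)^{\kappa-1}f/(\kappa-1)!$. Hence $P_tg_t=G_t+O(t^\kappa)$, that is,
$$\mathbf P_t\varphi_t(x,x)=O(t^\kappa).\tag{9}$$
The bound on the second moment holds because $Y-Y'=O(\sqrt t)$ in every $L^p$.

*Equal lengths.* Let $r=r'=t$, and index both lineages by the remaining time $u$. Apply Lemma 3 with $\tau=u$, so that $1+\tau'=0$. The transformed pair $(Z_u,Z'_u)$ ends at $(Y,Y')$. It starts at $(z,z)$, where $z=\psi_t(x)=x+O(t)$ by (4).

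The generator of this pair is $\mathbf L+\mathbf R_u$, where $\mathbf R_u$ is the sum of $\frac12(\Delta_{\hat a_u}-\Delta_a)$ acting on each variable. Its second-order coefficients are $\frac12\delta u^mB+O(\delta u^{m+1})$, and its first-order coefficients are $O(\delta u^m)$. Itô's formula applied to $\mathbf P_u\varphi_t(Z_u,Z_u')$ gives
$$\mathbb E\varphi_t(Y,Y')=\mathbf P_t\varphi_t(z,z)+\int_0^t\mathbb E\big[\mathbf R_u\mathbf P_u\varphi_t(Z_u,Z_u')\big]\,du .$$

For $u\le t$, we have $\mathbf P_uQ=Q+\mathcal O(u)$, so $\mathbf P_u\varphi_t=Q/(2t)+\mathcal O(1)$. The gradient of $Q$ is $O(|y-y'|)$, and its Hessian in either variable is $2B(y)+O(|y-y'|)$. Therefore
$$\mathbf R_u\mathbf P_u\varphi_t(y,y')=\frac{\delta u^m}t\Big(|B(y)|^2+O(|y-y'|+t)\Big).$$
Both $Z_u$ and $Z'_u$ equal $x+O(\sqrt t)$ in every $L^p$. Integrating over $u$ and using (9) proves the lemma in this case.

*Unequal lengths.* Keep $t$ fixed and give the lineages lengths $t+\eta$ and $t-\eta$. The derivative of $\mathbb E\varphi_t$ in $\eta$ is $\mathbb E[(L^\delta_y-L^\delta_{y'})\varphi_t]$, where $L^\delta$ is the generator of $M_\delta$. Now
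$$(L_y^\delta-L_{y'}^\delta)Q=\operatorname{tr}\big[(a^\delta(y)-a^\delta(y'))B(y)\big]+O(|y-y'|)=O(|y-y'|).$$
So that derivative is $O(t^{-1/2})$. Integrate from $0$ to $(r-r')/2$. □

## APPENDIX D: PROOF OF PROPOSITION 11

Every point of $\mathbb T$ is ancestral to a tip, so the set of tips is not totally bounded either. Choose an infinite $\varepsilon$-separated sequence of tips $i_k$. By a diagonal argument, we may assume that $h_{i_k}\to h^*$, and that the height of the most recent common ancestor $o_{kl}$ of $i_k$ and $i_l$ tends to a limit $c$ as $k,l\to\infty$ with $k\neq l$. Then $t=h^*-c\ge\varepsilon/2$.

For each $c'<c$, all but finitely many of these tips have the same ancestor at height $c'$. Hence the $o_{kl}$ converge to a point $\xi$ of the completion.

Let $f$ be smooth with compact support. The variables $f(Y_{i_k})$ and $f(Y_{i_l})$ are independent given $X_{o_{kl}}$, and both conditional means tend to $P_tf(X_\xi)$ in $L^2$. It follows that
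$$\frac1n\sum_{k\le n}f(Y_{i_k})\to P_tf(X_\xi)\quad\text{in }L^2.$$
Apply this to a countable family of such $f$ that is dense in the uniform norm. Along a subsequence, the empirical distribution converges almost surely to $P_t(X_\xi,\cdot)$ under $M$, and to $\tilde P_t(X_\xi,\cdot)$ under $\tilde M$. Since $X_\xi$ has a density, the claim follows. □

## REFERENCES

Ané, C. (2008). Analysis of comparative data with hierarchical autocorrelation. *Ann. Appl. Stat.* **2** 1078–1102.

Ané, C., Ho, L. S. T. and Roch, S. (2017). Phase transition on the convergence rate of parameter estimation under an Ornstein–Uhlenbeck diffusion on a tree. *J. Math. Biol.* **74** 355–385.

Bartoszek, K. (2016). Phylogenetic effective sample size. *J. Theoret. Biol.* **407** 371–386.

Bartoszek, K., Pienaar, J., Mostad, P., Andersson, S. and Hansen, T. F. (2012). A phylogenetic comparative method for studying multivariate adaptation. *J. Theoret. Biol.* **314** 204–215.

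Berestycki, J., Berestycki, N. and Schweinsberg, J. (2008). Small-time behavior of beta coalescents. *Ann. Inst. H. Poincaré Probab. Statist.* **44** 214–238.

Blomberg, S. P., Rathnayake, S. I. and Moreau, C. M. (2020). Beyond Brownian motion and the Ornstein–Uhlenbeck process: Stochastic diffusion models for the evolution of quantitative characters. *Amer. Nat.* **195** 145–165.

Boettiger, C., Coop, G. and Ralph, P. (2012). Is your phylogeny informative? Measuring the power of comparative methods. *Evolution* **66** 2240–2251.

Boucher, F. C., Démery, V., Conti, E., Harmon, L. J. and Uyeda, J. (2018). A general model for estimating macroevolutionary landscapes. *Syst. Biol.* **67** 304–319.

Fan, W.-T. L. and Roch, S. (2018). Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees. *Electron. J. Probab.* **23**.

Felsenstein, J. (1985). Phylogenies and the comparative method. *Amer. Nat.* **125** 1–15.

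Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach. *Bernoulli* **7** 899–912.

Hansen, T. F. (1997). Stabilizing selection and the comparative analysis of adaptation. *Evolution* **51** 1341–1351.

Ho, L. S. T. and Ané, C. (2013). Asymptotic theory with hierarchical autocorrelation: Ornstein–Uhlenbeck tree models. *Ann. Statist.* **41** 957–981.

Ho, L. S. T. and Dinh, V. (2022). When can we reconstruct the ancestral state? A unified theory. *Theor. Popul. Biol.* **148** 22–27.

Kobayashi, S. (1972). *Transformation Groups in Differential Geometry.* Springer.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations.* Cambridge Univ. Press.

Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* **272** 330–369.

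Monti, F., Holbrook, A., Glatt-Holtz, N. E. and Suchard, M. A. (2026). Stable matrix parametrizations and structured adjoints for Ornstein–Uhlenbeck processes. arXiv:2608.16401.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Ren, P. and Wang, F.-Y. (2023). Bi-coupling method and applications. arXiv:2302.13500.

Steel, M. (2005). Phylogenetic diversity and the greedy algorithm. *Syst. Biol.* **54** 527–529.

Vu, N. L., Nguyen, T. P., Nguyen, B. T., Dinh, V. and Ho, L. S. T. (2023). When can we reconstruct the ancestral state? Beyond Brownian motion. arXiv:2207.12897.
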